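# Gaussian Factored-Reward Bandits with Many Factors: The Limits of Instance-Dependent Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

In a factored-reward bandit, the learner picks one option in each of $d$ components, observes a noisy outcome of each, and earns their product. Mussi et al. (2024) showed that the optimal regret on a fixed instance is asymptotically $\log T$ times the value of a linear program. We determine how far this remains true when $d$ grows with $T$. We consider Gaussian observations, regret relative to the optimal reward, and horizon-aware algorithms whose regret is always polynomial in $\log(dT)$ and the inverse minimum gap.

For a fixed number of options, with means separated from each other and from 1, we characterize the optimal regret up to an additive $O(\log d+\log\log T)$. It is the expected value of the same program with random demands. The original bound is therefore attainable when $d=T^{o(1)}$.

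The picture changes when $d=T^{\gamma}$ with $\gamma>0$. With two options per component and a common gap $\Delta$, the optimal regret on any given instance is asymptotically $(1+\sqrt\gamma)^2\cdot2\sigma^2\Delta^{-2}\log T$. For $\Delta<1/2$, no single algorithm attains it on all such instances. If all components share the same two means, in unknown order, the best worst-case multiplier is exactly $(1+\sqrt\gamma)^2$ for $\gamma\le1/4$, then $3\gamma+3/2$ up to $\gamma=3/2$, and $4\gamma$ afterwards.

## 1. Introduction

Consider a production line whose yield is the product of the yields of its stages. Testing a poor method at one stage spoils a batch. Testing poor methods at many stages together spoils the same batch only once, so it pays to run all the tests in the same rounds.

Mussi et al. (2024) formalized this effect in *Factored-Reward Bandits* (FRBs). Their instance-dependent lower bound is a linear program (LP) that overlaps the exploration of the $d$ components, and their algorithm `F-Track` matches it as $T\to\infty$. Relative to the optimal reward, the value of the LP stays bounded as $d$ grows. Additional components thus appear to cost nothing.

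That analysis keeps $d$ fixed. Overlapping matters most when $d$ is large, however, and their own experiments reach $\log d/\log T\approx0.3$. They leave non-asymptotic instance-dependent optimality as an open problem.

We identify two costs that the LP omits. First, the number of samples needed to rule out an option is random, and joint exploration lasts until the slowest components finish. Second, the learner must find out which options are the poor ones while it is sampling them. We compute the first cost on general separated instances, and both costs on the example that Mussi et al. use to motivate coordination.

**Contributions** All results concern Gaussian observations, a known horizon, and relative regret. The lower bounds apply to *uniformly efficient* algorithms, a version of consistency that is uniform in $d$.

- In Section 2, we define the setting and a benchmark $\Psi$, the expected value of the LP with random demands.
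- In Section 3, we prove that $\Psi$ is a lower bound on separated instances, up to $O(\log d+\log\log T)$ (Theorem 3.1). We then prove three lower bounds for two-option instances with $d=T^{\gamma+o(1)}$ (Theorem 3.3).
- In Section 4, we present `F-Sweep`, which attains $\Psi$ on separated instances up to the same additive error (Theorem 4.1).
- In Section 5, we present `F-Hunt`, which attains the three-regime constant when all components share the same two means (Theorem 5.1). We deduce when an instance-optimal algorithm exists (Corollary 5.2).

Appendix A discusses related work. Appendix B contains the complete proofs.

## 2. Factored-Reward Bandits with Many Factors

**Problem Formulation** There are $d$ components, which we call *rows*, each with $k\ge2$ options. At round $t\le T$, the learner plays $\mathbf a(t)\in[k]^d$. It observes independent variables $x_i(t)\sim\mathcal N(\mu_{i,a_i(t)},\sigma^2)$ and earns $\prod_ix_i(t)$. The learner knows $d,k,\sigma$ and $T\ge3$.

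The means lie in $[0,1]$, and each row has a unique best option, of mean $\mu_i^*$. Let $\Delta_{i,j}=\mu_i^*-\mu_{i,j}$ and $\rho_{i,j}=\mu_{i,j}/\mu_i^*$. Let $\Delta_{\min}$ be the smallest positive gap, and let $N_{i,j}(T)$ count the pulls of option $j$ in row $i$. We write
$$L=\log T,\qquad \ell=\log d,\qquad \Lambda=L+\ell .$$

An instance belongs to the *separated class* $\mathcal E(\varepsilon)$ if $\mu_i^*\le1-\varepsilon$ in every row, and any two distinct means in a row differ by at least $\varepsilon$.

**Learning Problem** The optimal reward $\prod_i\mu_i^*$ changes exponentially with the units of the observations. We therefore use the *relative regret*
$$\bar R_T=\frac{R_T}{\prod_i\mu_i^*}=\sum_{t\le T}\Big(1-\prod_i\rho_{i,a_i(t)}\Big),$$
where $R_T$ is the regret of Mussi et al. Ordinary consistency says nothing about instances that change with $T$, so we use a uniform version.

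**Definition 2.1.** An algorithm is *uniformly efficient* if there is a constant $c$ such that $\mathbb E[\bar R_T]\le c(\Lambda/\Delta_{\min})^c$ for all $d$, all $T$, and all instances.

A simple example is the following rule, which we call `Fallback`. Play $(1,\dots,1),\dots,(k,\dots,k)$ cyclically, using confidence intervals of radius $\sigma\sqrt{2\log(2dkT^2)/n}$ after $n$ cycles. Commit once every row has an interval lying above all its others. All intervals are valid with probability at least $1-1/T$, so $\mathbb E[\bar R_T]=O(\Lambda/\Delta_{\min}^2)$.

Constants in $O(\cdot)$ may depend on fixed parameters such as $k,\sigma,\varepsilon,c$. They never depend on $d$ or $T$, except where an instance is explicitly held fixed.

**The Benchmark** Let $\omega_1,\dots,\omega_d$ be independent and uniform on $[0,1)$. For nonnegative demands $N=(N_{i,j})$, indexed by the suboptimal pairs, define
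$$\Phi(N)=\mathbb E\max_i\sum_j\mathbf 1\{\rho_{i,j}\le\omega_i\}N_{i,j}.$$
This is the least relative regret at which the demands can be met (Lemma B.1). With $w_{i,j}=2\sigma^2/\Delta_{i,j}^2$, the constant of Mussi et al. (2024, Theorem 3.3) is $\bar C=\Phi(w)$ in relative units.

Let the $Z_{i,j}$ be independent standard Gaussians, independent of $\omega$. For $h\ge0$, define
$$W_{i,j}(h)=\frac{\sigma^2}{\Delta_{i,j}^2}\big(\sqrt{2h}+Z_{i,j}\big)_+^2,\qquad \Psi_h=\mathbb E\,\Phi(W(h)).$$
Our benchmark is $\Psi_L$. Setting $Z=0$ would give $\bar CL$.

## 3. Regret Lower Bounds

### 3.1. Finite-Time Lower Bound

**Theorem 3.1 (Finite-Time Lower Bound).** *For every uniformly efficient algorithm, all $d$ and $T$, and every instance in $\mathcal E(\varepsilon)$,*
$$\mathbb E[\bar R_T]\ge\Psi_L-O(\log d+\log\log T).$$

*Proof Sketch.* With high probability, every suboptimal option is pulled until its own samples rule it out. These sample sizes are independent and stochastically dominate a close approximation of $W(L)$. We apply $\Phi$ to them before taking expectations. □

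To compare $\Psi_L$ with $\bar CL$, let
$$M_i=\sum_j\mathbf 1\{\rho_{i,j}\le\omega_i\}w_{i,j},\qquad F_i=\sum_j\mathbf 1\{\rho_{i,j}\le\omega_i\}w_{i,j}Z_{i,j}.$$

**Corollary 3.2 (Explicit Form of the Benchmark).** *Uniformly on $\mathcal E(\varepsilon)$, we have $\Psi_L=\bar CL+O(\sqrt{L(1+\ell)}+\ell)$. For a fixed instance,*
$$\Psi_L=\bar CL+\kappa\sqrt L+O(1),\qquad \kappa=\sqrt2\,\mathbb E\max\{F_i: i\in\arg\max_{i'}M_{i'}\}.$$
*Moreover, $\kappa>0$ exactly when, with positive probability, $\max_iM_i$ is positive and attained by at least two rows.*

### 3.2. Lower Bounds with Polynomially Many Factors

When $\ell$ is proportional to $L$, the error in Theorem 3.1 is of leading order, and a finer argument is needed. Let $k=2$. We use two families:

- $\mathcal G(\Delta,\varepsilon)$ consists of the instances in $\mathcal E(\varepsilon)$ whose rows all have gap $\Delta\ge\varepsilon$.
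- $\mathcal H(\mu,\Delta)$, for $0<\Delta\le\mu<1$, consists of the $2^d$ instances in which every row has means $\mu$ and $\mu-\Delta$, in either order.

Dividing the observations of $\mathcal H(\mu,\Delta)$ by $\mu$ gives the example of Mussi et al. (2024, Remark 4.1), on which relative and absolute regret coincide. The condition $\mu<1$ leaves room for alternative instances.

Put $D=\Delta^2/(2\sigma^2)$. On both families, $\bar C\le1/D$. Define
$$f(\gamma)=\begin{cases}(1+\sqrt\gamma)^2,&0<\gamma\le1/4,\\ 3\gamma+3/2,&1/4\le\gamma\le3/2,\\ 4\gamma,&\gamma\ge3/2.\end{cases}$$

**Theorem 3.3 (Lower Bounds with Polynomially Many Factors).** *Let $T\to\infty$ with $\ell/L\to\gamma\in(0,\infty)$. Every uniformly efficient algorithm satisfies the following.*

*(i) Uniformly on $\mathcal G(\Delta,\varepsilon)$, $\ \mathbb E[\bar R_T]\ge\big((1+\sqrt\gamma)^2-o(1)\big)L/D$.*

*(ii) $\max_{\mathcal H(\mu,\Delta)}\mathbb E[\bar R_T]\ge\big(f(\gamma)-o(1)\big)L/D$.*

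*(iii) If $2\Delta\le1-\varepsilon$, there is $\delta=\delta(\gamma,\Delta,\sigma)>0$ such that*
$$\sup_{\mathcal G(\Delta,\varepsilon)}\mathbb E[\bar R_T]\ge\big((1+\sqrt\gamma)^2+\delta-o(1)\big)L/D.$$

*Proof Sketch.* Among $T^\gamma$ rows, many have atypical samples. Rows whose poor option looks unusually good give (i). Rows whose best option is still uncertain make the early rounds almost worthless, which gives $4\gamma$. The remaining bounds use rows that are slow for both reasons. In them, the learner spends early rounds on the optimal option, and later still needs many pulls of the suboptimal one. □

## 4. An Optimal Algorithm for Subpolynomially Many Factors

`F-Track` plans its pull counts after a warm-up. `F-Sweep` fixes only the order of the options and lets a sequential test decide each count. Since every row moves from its worst option to its best, the realized counts overlap optimally.

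**Algorithm 1: `F-Sweep`** (input $\varepsilon$). Set $N_0=\lceil8\sigma^2\varepsilon^{-2}\log(2dk\Lambda^3)\rceil$, $H=\lceil\Lambda^2\rceil$ and $h=\Lambda+\log H$.

1. *Warm-up.* For each $j$, play $(j,\dots,j)$ for $N_0$ rounds. Sort each row by sample mean, and let $b_i$ be its top option.
2. *Calibration.* Play $\mathbf b$ for $\lceil2\sigma^2\Lambda^3\rceil$ rounds. Let $\hat\mu_i$ be the mean of these observations in row $i$.
3. *Sweep.* In parallel, each row plays its options $j\ne b_i$ in increasing empirical order. It drops $j$ as soon as the mean $\bar x_n$ of its $n$ new samples satisfies $\sqrt n(\hat\mu_i-1/\Lambda-\bar x_n)\ge\sigma\sqrt{2h}$. A row that has finished plays $b_i$.
4. If all rows finish within $H$ rounds, commit to $\mathbf b$. Otherwise, discard the data and run `Fallback`.

**Theorem 4.1 (Upper Bound for `F-Sweep`).** *`F-Sweep` is uniformly efficient. For all $d$ and $T$, and every instance in $\mathcal E(\varepsilon)$,*
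$$\mathbb E[\bar R_T]\le\Psi_L+O(\log d+\log\log T).$$

In particular, the optimal regret of uniformly efficient algorithms on a fixed separated instance is $\bar C\log T+\kappa\sqrt{\log T}+O(\log\log T)$. On $\mathcal H(\mu,\Delta)$, the coefficient $\kappa$ is positive for every $d\ge2$.

## 5. An Optimal Algorithm for Polynomially Many Identical Factors

When $d=T^\gamma$, a warm-up of length $\Theta(\log d)$ affects the leading constant. `F-Hunt` avoids it by always playing the option that currently looks worse. The same samples then identify the poor option and rule it out.

**Algorithm 2: `F-Hunt`** ($k=2$). Set $L'=L+\sqrt\Lambda$ and $\ell'=\ell+\sqrt\Lambda$. If any check fails, discard the data and run `Fallback`.

1. *Estimation.* Play $(1,\dots,1)$ and $(2,\dots,2)$ once each. Let $\hat m$ be the mean of the $2d$ observations, and let $\hat\Delta^2=\frac1d\sum_i(x_i(1)-x_i(2))^2-2\sigma^2$. Check that $\Lambda^{-2}\le\hat\Delta^2\le1$, and put $\hat D=\hat\Delta^2/(2\sigma^2)$.
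2. *Hunt.* Give an observation $x$ the score $\hat\Delta(x-\hat m)/\sigma^2$. Let $S_{i,j}$ be the total score of $(i,j)$ in this phase. For $n=\lceil L'f(\ell'/L')/\hat D\rceil$ rounds, each row plays an option of smallest total score.
3. *Test.* Let $b_i$ be an option of largest total score. Check that $S_{i,3-b_i}\le\ell-L$ in every row.
4. *Verification.* Play $\mathbf b$ for $\lceil8\sigma^2\Lambda^5\rceil$ rounds. Check that, in every row, the average of $2(x-\hat m)/\hat\Delta$ over these rounds is at least $1-2/\Lambda$. Commit to $\mathbf b$.

**Theorem 5.1 (Upper Bounds with Polynomially Many Factors).** *Let $T\to\infty$ with $\ell/L\to\gamma\in(0,\infty)$.*

*(i) For every sequence of instances in $\mathcal G(\Delta,\varepsilon)$, some uniformly efficient algorithm, tuned to that sequence, has $\mathbb E[\bar R_T]\le((1+\sqrt\gamma)^2+o(1))L/D$ on it.*

*(ii) `F-Hunt` is uniformly efficient. For every $0<\Delta\le\mu<1$, it has $\max_{\mathcal H(\mu,\Delta)}\mathbb E[\bar R_T]\le(f(\gamma)+o(1))L/D$.*

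*Proof Sketch.* For Chernoff parameters $s\le1/3$, the hunting rule has the same error exponents as always playing the suboptimal option (Lemma B.4). The best unconstrained parameter is $\sqrt\gamma/(1+\sqrt\gamma)$, which reaches $1/3$ at $\gamma=1/4$. Identifying all the best options takes $4\ell/D$ rounds, and this dominates from $\gamma=3/2$. □

Given $d=d(T)$, call a uniformly efficient algorithm *instance-optimal* on a family if, along every sequence of instances in the family, its expected regret is at most $1+o(1)$ times that of any other uniformly efficient algorithm.

**Corollary 5.2 (Existence of Instance-Optimal Algorithms).** *If $d=T^{o(1)}$, then `F-Sweep` is instance-optimal on $\mathcal E(\varepsilon)$. If $k=2$ and $d=T^{\gamma+o(1)}$ with $\gamma>0$, then:*

- *for $\varepsilon\le1/3$, no algorithm is instance-optimal on $\mathcal E(\varepsilon)$;*
- *an instance-optimal algorithm on $\mathcal H(\mu,\Delta)$ exists if and only if $\gamma\le1/4$.*

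## 6. Discussion and Conclusions

On separated Gaussian instances, the guarantee of Mussi et al. extends from fixed $d$ to $d=T^{o(1)}$. It does not extend to any polynomial growth of $d$. In that regime the LP underestimates the regret, and no corrected benchmark is both a valid lower bound and attainable on all separated instances by one algorithm. On their two-option example, the optimal worst-case constant is exactly $f(\gamma)/D$.

Our results assume a known horizon, a fixed number of options, and a fixed separation. The exact worst-case constant on $\mathcal G(\Delta,\varepsilon)$ remains open, as does the analogue of $f$ for $k>2$.

## A. Additional Related Works

**Factored Structure** The closest work is Mussi et al. (2024). The model, the LP, and its solution by sorting are theirs. Lemma B.1 restates that solution through the classical bound for comonotone couplings. Katariya et al. (2017) and Zimmert & Seldin (2018) study factored actions without intermediate observations.

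**Instance Optimality** Lattimore & Szepesvári (2017), Combes et al. (2017), and Van Parys & Golrezaei (2020) obtain asymptotic optimality on fixed structured instances. Our use of a fallback follows the first of these and `F-Track`. Wagenmaker & Foster (2023) study when such asymptotic constants can be reached in finite time for general model classes. Garivier et al. (2019) use a quantitative form of consistency for second-order lower bounds. Fan & Glynn (2022) study Gaussian fluctuations of the regret in ordinary bandits. To our knowledge, no earlier work determines the regret constant of FRBs when $d$ grows with $T$.

**Techniques** Lemma B.3 is the change of measure of Lai & Robbins (1985). Simchowitz et al. (2017) average over labels and use initial samples that fail to distinguish arms. The hunting rule is the myopic rule of Feldman (1962), aimed at the worse option. Adaptive error exponents are studied in controlled sensing (Nitinawarat et al., 2013). Squared sums of square roots of logarithms also appear as exact-recovery thresholds in variable selection (Butucea et al., 2018).

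## B. Proofs and Derivations

Each pair $(i,j)$ has a *tape* of independent observations, and its $n$-th pull reveals the $n$-th entry. The algorithm is a deterministic function of its random seed and the revealed entries. Cutting a phase short at round $T$ only reduces regret, so we ignore this in the upper bounds.

### B.1. Proofs of the Theorems

#### Proof of Theorem 3.1

Let $Q$ and $G_{i,j}$ be as in Lemma B.3, and set $h=L-\log(dkL^4Q)$. Then $L-h=O(\ell+\log L)$. If $T$ is bounded or $h<0$, Lemma B.2 gives $\Psi_L=O(\ell+\log L)$, and there is nothing to prove. So assume $L\ge1/\varepsilon$, $L^2\le T/2$ and $h\ge0$. In particular, $\ell\le L$.

Let $\tau_{i,j}$ be the largest integer $n\in[0,L^2]$ with $G_{i,j}(n)\le h$. These variables depend on different tapes, so they are independent. Apply Lemma B.3 with a union bound over $i$, $j$ and $1\le n\le L^2$. With probability at least $1-L^{-2}$, we have $N_{i,j}(T)\ge\tau_{i,j}$ for all suboptimal pairs. Since $\Phi(\tau)\le kL^2$, Lemma B.1 gives
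$$\mathbb E[\bar R_T]\ge\mathbb E\,\Phi(\tau)-k.$$

Fix $1\le n\le L^2$ and put $a=(\Delta_{i,j}+1/L)\sqrt n/\sigma$. Then $G_{i,j}(n)\sim\mathcal N(a^2/2,a^2)$. Since $a/2+h/a\ge\sqrt{2h}$,
$$\mathbb P(\tau_{i,j}\ge n)\ge\mathbb P\big(Z_{i,j}\ge a/2-h/a\big)\ge\mathbb P\big(Z_{i,j}\ge a-\sqrt{2h}\big)=\mathbb P(W'_{i,j}\ge n),$$
where $W'_{i,j}=W_{i,j}(h)\Delta_{i,j}^2/(\Delta_{i,j}+1/L)^2$.

Hence $\tau$ stochastically dominates the vector $\lfloor\min\{W',L^2\}\rfloor$. The sup-distance of this vector from $W(h)$ is at most
$$1+\frac{2\|W(h)\|_\infty}{\varepsilon L}+\frac{\|W(h)\|_\infty^2}{L^2}.$$
By Lemma B.2, this has expectation $O(1)$. Therefore $\mathbb E\,\Phi(\tau)\ge\Psi_h-O(1)\ge\Psi_L-O(\ell+\log L)$. □

#### Proof of Corollary 3.2

For every real $z$,
$$0\le(\sqrt{2L}+z)_+^2-(2L+2\sqrt{2L}\,z)\le z^2 .$$
It follows that
$$\Psi_L=\mathbb E\max_i\big(LM_i+\sqrt{2L}F_i\big)+O(1+\ell).$$
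The first claim follows from $\mathbb E\max_i|F_i|=O(\sqrt{1+\ell})$.

For a fixed instance, the indicators in $M_i$ and $F_i$ take finitely many configurations. In each, a row outside $\arg\max_iM_i$ is behind by $\Omega(L)$. By Gaussian tails, removing these rows changes the expectation by $o(1)$. This gives the expansion.

Given $\omega$, the $F_i$ are independent centered Gaussians, nondegenerate exactly when $M_i>0$. Their maximum over the tied rows thus has positive mean if there are at least two such rows and $\max_iM_i>0$. Otherwise it has mean zero. □

#### Proof of Theorem 3.3

Rescale the observations as $y=(x-x_0)/\Delta$, for a fixed $x_0$. An option of rescaled mean $m$ has log-density $-D(y-m)^2$ plus a constant.

Fix numbers $m_1,m_2$. A row has *type* $j\in\{1,2\}$ if option $j$ has rescaled mean $m_j$ and option $j'=3-j$ has rescaled mean $m_j-1$. We draw the types independently and uniformly, and bound the average regret. Fix $\eta\in(0,1)$ and put $L_\eta=(1-\eta)L$.

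**Part 1: Early rounds.** The likelihood of the history factorizes over rows. Hence the types are independent given the history and the next action.

Call a row *balanced* if its posterior log-odds lie in $[-1,1]$, and let $K_t$ count the balanced rows after $t$ rounds. In a balanced row, the next option played is suboptimal with posterior probability at least $1/(1+e)>1/4$. Suboptimal options have $\rho_{i,j}\le1-\Delta$. If $K_t$ stochastically dominates $\mathrm{Bin}(d,\pi)$, the expected relative reward of round $t+1$ is therefore at most
$$\mathbb E(1-\Delta/4)^{K_t}\le e^{-d\pi\Delta/4}.\tag{1}$$

*(a) The case $m_1=m_2$.* Whichever option is played, the log-odds of the true type receive an $\mathcal N(D,2D)$ increment. These increments are independent across rows and rounds. So $K_t$ is binomial with $\pi=\mathbb P(|\mathcal N(tD,2tD)|\le1)$. For $t\le4(1-\eta)\ell/D$, we have $\pi=\Omega(d^{-(1-\eta)}/\sqrt L)$. By (1), each of the first $4(1-\eta)\ell/D$ rounds costs $1-o(1)$, uniformly.

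*(b) General $m_1,m_2$.* Along each tape, the log-likelihood ratio of the two types is a Gaussian random walk with a fixed step law. For some constant $C$, both walks of a row stay in $[-1/2,1/2]$ for $t$ steps with probability at least $e^{-Ct}$. These events are independent across rows, and each makes its row balanced whatever the learner does. By (1), each of the first $\ell/(2C)$ rounds costs $1-o(1)$, uniformly.

**Part 2: Many rows are slow.** Choose $U_1,U_2>0$ and real numbers $\alpha_1,\alpha_2$. Put
$$A_j=U_j(\alpha_j-m_j)^2+U_{j'}(\alpha_{j'}-m_j+1)^2,$$
$$B_j=U_j(\alpha_j-m_j)^2+U_{j'}(\alpha_{j'}-m_j)^2 .$$
Suppose that $A_1=A_2=:A<\gamma$ and $B:=\max\{B_1,B_2\}<1$. Define
$$V=\big(\sqrt{\gamma-A}+\sqrt{1-B}\big)^2,\qquad s=\sqrt{(\gamma-A)/V}.$$
Then
$$A+s^2V=\gamma,\qquad B+(1-s)^2V=1.\tag{2}$$

Let $u_j=\lfloor U_jL_\eta/D\rfloor$ and $v=\lfloor VL_\eta/D\rfloor$. The *prefix* of option $j$ is the first $u_j$ entries of its tape. Call a row *slow* if all of the following hold.

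- **(S1)** For both $j$, the sum of the prefix of option $j$ is within 1 of $u_j\alpha_j$.
- **(S2)** The learner exhausts the prefix of the optimal option before that of the suboptimal option.
- **(S3)** On the suboptimal tape, the $v$ entries after the prefix have an average exceeding their true mean by at least $s$.

By the Gaussian density and tail formulas, (S1) has probability $p_1=e^{-AL_\eta+o(L)}$ and (S3) has probability $p_3=e^{-s^2VL_\eta+o(L)}$.

Under (S1), the log-likelihood of the two prefixes for type $j$ is $-A_jL_\eta+O(1)$, plus a term that does not depend on $j$. To see this, expand each square around $\alpha_1$ or $\alpha_2$. Since $A_1=A_2$, each type has conditional probability at least a constant $\beta>0$ given such prefixes. Put $p=\beta p_1p_3$. By (2),
$$p=e^{-\gamma L_\eta+o(L)},\qquad dp\to\infty.$$

The learner may couple the rows through (S2), so we count the slow rows sequentially. Condition on the seed and on all prefixes, indexed by option name. This determines which rows satisfy (S1). Let $\zeta_i$ consist of the type of row $i$ and the rest of its two tapes. The $\zeta_i$ are conditionally independent.

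Reveal $\zeta_i$ at the end of the round in which row $i$ first exhausts a prefix. Until then, the learner has read only prefix entries in that row. So the information revealed before a round determines which rows exhaust a prefix in that round, and which prefix each exhausts. The unrevealed $\zeta_i$ therefore remain independent, with unchanged conditional laws.

Enumerate the rows in order of revelation. A row satisfying (S1) satisfies (S2) with conditional probability at least $\beta$. Given its type, it satisfies (S3) with probability $p_3$. The number $K$ of slow rows thus obeys
$$\mathbb E\,2^{-K}\le\mathbb E(1-\beta p_3/2)^{\mathrm{Bin}(d,p_1)}=(1-p/2)^d.$$
By Markov's inequality,
$$\mathbb P(K\le dp/2)\le(2/e)^{dp/2}\to0.\tag{3}$$

**Part 3: Slow rows force late exploration.** Consider a slow row $i$ of type $j$, and let $n=u_{j'}+v$. In rescaled units, the alternative of Lemma B.3 raises the suboptimal mean to $m_j+\xi$, where $\xi=1/(\Delta L)$. An entry $y$ of the suboptimal tape contributes
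$$D(1+\xi)\big(2(m_j-y)-1+\xi\big)$$
to $G_{i,j'}(n)$. Since $n=O(L)$, conditions (S1) and (S3), together with (2), give
$$G_{i,j'}(n)\le\big(B_j-A+(1-2s)V\big)L_\eta+O(1)\le(1-\gamma)L_\eta+O(1).$$

Apply Lemma B.3 for each assignment of types, and note that $Q=T^{o(1)}$. The probability that row $i$ is slow and has at most $n$ suboptimal pulls is at most
$$e^{(1-\gamma)L_\eta-L+o(L)}=p\,T^{-\eta+o(1)}.$$
By Markov's inequality, with probability $1-o(1)$ there are at most $dp/4$ such rows. By (3), at least $dp/4$ slow rows then have more than $u_{j'}+v$ suboptimal pulls.

By (S2), a slow row makes at least $u_j$ optimal pulls in the first $u_1+u_2$ rounds. It thus makes at most $u_{j'}$ suboptimal pulls in them. Hence at least $dp/4$ rows each make more than $v$ suboptimal pulls afterwards. Lemma B.1 bounds the regret of these later rounds below by $v(1-(1-\Delta)^{dp/4})$. We conclude that
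$$\mathbb E[\text{relative regret after round }u_1+u_2]\ge(V-o(1))L_\eta/D.\tag{4}$$

**Part 4: Choice of parameters.** In each case, we let $\eta\to0$ at the end.

*Statement (i).* Fix any instance in $\mathcal G(\Delta,\varepsilon)$. Run Parts 2 and 3 with $u_1=u_2=A=B=0$, defining slow rows by (S3) alone. No prior is needed, because $K\sim\mathrm{Bin}(d,p_3)$ gives (3) with $p=p_3$. Part 3 uses only differences from the optimal mean of the row. So (4) holds uniformly, with $V=(1+\sqrt\gamma)^2$.

*Statement (ii).* For $\gamma\le1/4$, use (i) with $\varepsilon=\min\{\Delta,1-\mu\}$. Otherwise take $x_0=\mu-\Delta$ and $m_1=m_2=1$. For $\gamma\ge3/2$, Part 1(a) suffices.

For $1/4<\gamma<3/2$, take $\alpha_1=\alpha_2=2/3$ and $U_1=U_2=U=2\gamma-1/2$. Then $A=5U/9$ and $B=2U/9$, so
$$\gamma-A=\tfrac19\big(\tfrac52-\gamma\big),\qquad 1-B=\tfrac49\big(\tfrac52-\gamma\big),\qquad V=\tfrac52-\gamma.$$
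Since $2U<4\gamma$, Part 1(a) covers the first $u_1+u_2$ rounds. Adding (4) gives the constant $2U+V=3\gamma+3/2$.

*Statement (iii).* Let $V_0=(1+\sqrt\gamma)^2$ and $s_0=\sqrt\gamma/(1+\sqrt\gamma)$. Then $\gamma=s_0^2V_0$ and $1=(1-s_0)^2V_0$.

Take $x_0=\Delta$, $m_1=\alpha_1=1$ and $m_2=\alpha_2=s_0$. The two types have means $(2\Delta,\Delta)$ and $(s_0\Delta,(1+s_0)\Delta)$, so all resulting instances lie in $\mathcal G(\Delta,\varepsilon)$.

Set $U_1=U_2s_0^2/(2-s_0)^2$, which is less than $U_2$. Choose $U_2\in(0,V_0)$ small enough that Part 1(b) covers the first $u_1+u_2$ rounds. Then
$$A_1=A_2=s_0^2U_2,\qquad B=(1-s_0)^2U_2,\qquad V=V_0-U_2.$$
The resulting constant is $U_1+U_2+V=V_0+U_1$, so we may take $\delta=U_1$. □

#### Proof of Theorem 4.1

**Part 1: Uniform efficiency.** Condition on the warm-up. Except with probability $2de^{-\Lambda}=2/T$, the calibration satisfies $|\hat\mu_i-\mu_{i,b_i}|\le1/\Lambda$ in every row. In that case $\hat\mu_i-1/\Lambda\le\mu_i^*$. Some optimal option is then dropped during the sweep with probability at most $dHe^{-h}=1/T$.

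A wrong commitment therefore has probability at most $3/T$. On every instance, the conditional expected regret after the warm-up is $O(\Lambda^3+\Lambda/\Delta_{\min}^2)$. The warm-up costs at most $kN_0=O(\ell+\log L)$. This proves uniform efficiency.

**Part 2: Regret on $\mathcal E(\varepsilon)$.** We may assume $\Lambda\ge4/\varepsilon$, since otherwise $T$ is bounded. Except with probability $\Lambda^{-3}$, all warm-up errors are smaller than $\varepsilon/2$, so every row is sorted correctly. By Part 1, failures of the warm-up or the calibration contribute $O(1)$ to the regret after the warm-up.

Condition on an outcome in which neither fails. Then $\mathbf b$ is optimal, so the calibration costs nothing. Let $\tau_{i,j}$ be the length of the test of $(i,j)$, ignoring the limit $H$. These lengths are conditionally independent. Considering the stopping condition at time $n$ alone gives
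$$\mathbb P(\tau_{i,j}>n)\le\mathbb P\Big(\sqrt n(\Delta_{i,j}-2/\Lambda)/\sigma<\sqrt{2h}+Z_{i,j}\Big).$$
So $\tau$ is stochastically dominated by $1+(1-2/(\varepsilon\Lambda))^{-2}W(h)$.

During the sweep, the mean played in each row is nondecreasing. By Lemmas B.1 and B.2, the sweep costs at most
$$\mathbb E\,\Phi(\tau)\le k+(1+O(1/\Lambda))\Psi_h\le\Psi_L+O(\ell+\log L).$$
It exceeds $H$ rounds with probability at most $k\,\mathbb E\|\tau\|_\infty/H=O(1/\Lambda)$. Since `Fallback` costs $O(\Lambda)$, this adds $O(1)$. □

#### Proof of Theorem 5.1

We prove (ii) first. Minimizing over $s$ shows that
$$f(\gamma)=\max\Big\{4\gamma,\ \min_{0<s\le1/3}\Big(\frac\gamma s+\frac1{1-s}\Big)\Big\}.$$

**Part 1: Error probabilities.** Condition on estimates that pass the first check. There is an $s\in(0,1/3]$ such that
$$n\hat Ds(1-s)\ge(1-s)\ell'+sL',\qquad n\hat D\ge4\ell'.\tag{5}$$
Also $\hat D=O(1)$, $n\hat D=O(\Lambda)$ and $n=O(\Lambda^3)$.

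Fix a row, omit its index, and let $\theta_j=2(\mu_j-\hat m)/\hat\Delta$. The scores of option $j$ have law $\mathcal N(\hat D\theta_j,2\hat D)$. Apply Lemma B.4 with $\eta=3/\Lambda$, for which $e^{n\hat D\eta}=O(1)$. Markov's inequality, (5), and the identity $\ell-L=\ell'-L'$ give the following bounds for either naming of the options.

If $\theta_1\ge1-\eta$ and $\theta_2\le-1+\eta$, then
$$\mathbb P(S_2>\ell-L)\le O(n)\,e^{s(L'-\ell')-(1-s)\ell'-sL'}=O(ne^{-\ell'}),\qquad \mathbb P(S_2\ge S_1)=O(e^{-\ell'}).\tag{6}$$
If $\theta_1,\theta_2\ge1-\eta$, then
$$\mathbb P(S_2\le\ell-L)\le O(n)\,e^{-(1-s)(L'-\ell')-(1-s)\ell'-sL'}=O(ne^{-L'}).\tag{7}$$

Finally, a verification average has mean $\theta_{b_i}$ and variance at most $1/(2\Lambda^3)$. It deviates by $1/\Lambda$ in a given direction with probability at most $e^{-\Lambda}=1/(dT)$.

**Part 2: Uniform efficiency.** Consider an arbitrary instance, and keep the conditioning of Part 1.

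If some row has $\theta_1,\theta_2\ge1-3/\Lambda$, then by (7) that row passes the test with probability $O(n/T)$. Any commitment requires it to pass.

Otherwise, every suboptimal option has $\theta<1-3/\Lambda$. A suboptimal $\mathbf b$ then passes the verification with probability at most $1/T$.

In both cases, wrong commitments contribute $O(n)$ to the expected regret. For all values of the estimates, the conditional expected regret is thus $O(\Lambda^5+\Lambda/\Delta_{\min}^2)$.

**Part 3: Regret on $\mathcal H(\mu,\Delta)$.** For every labeling, $\hat m$ and $\hat\Delta^2$ are unbiased estimates of $\mu-\Delta/2$ and $\Delta^2$, with variances $O(1/d)$. By Chebyshev's inequality, except with probability $O(\Lambda^2/d)$, the first check passes and the two values of $\theta$ are within $1/\Lambda$ of $1$ and $-1$. By Part 2, the exceptional event contributes $o(1)$.

Outside that event, $n=(f(\gamma)+o(1))L/D$. By (6) and a union bound, the probability that $\mathbf b$ is suboptimal or that a later check fails is $O(ne^{-\sqrt\Lambda}+1/T)$. This remains $o(1)$ after multiplication by the $O(\Lambda^5)$ cost of the verification and of `Fallback`. The second case of Part 2 applies, so wrong commitments contribute at most 1. The total is $(f(\gamma)+o(1))L/D$.

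**Part 4: Statement (i).** Given the target instance, modify `F-Hunt` as follows:

- replace $\hat\Delta$ by $\Delta$, and replace $\hat m$ in each row by the midpoint of its two target means;
- let $\mathbf b$ be the optimal action of the target;
- in the hunt, always play $3-b_i$, for $n=\lceil(\sqrt{L'}+\sqrt{\ell'})^2/D\rceil$ rounds.

For inputs $(d,T)$ outside the given sequence, run `Fallback`.

The first inequality of (5) now holds with $s=\sqrt{\ell'}/(\sqrt{\ell'}+\sqrt{L'})$. The last statement of Lemma B.4 gives (7) and the first bound of (6) for the tested option. Part 2 then proves uniform efficiency as before. On the target instance, the values of $\theta$ are exactly $\pm1$ and $\mathbf b$ is optimal. The argument of Part 3 bounds the regret by $n+O(1)$. □

#### Proof of Corollary 5.2

For any suboptimal pair, $\bar C\ge(1-\rho_{i,j})w_{i,j}\ge2\sigma^2$. When $\ell=o(L)$, the errors in Theorems 3.1 and 4.1 and Corollary 3.2 are therefore $o(\bar CL)$, uniformly on $\mathcal E(\varepsilon)$. This proves the first claim.

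For the second, compare Theorem 3.3(iii), with $\Delta=\varepsilon$, to Theorem 5.1(i).

For the third, Theorems 3.3(i) and 5.1(ii) show that `F-Hunt` is instance-optimal when $\gamma\le1/4$. When $\gamma>1/4$,
$$f(\gamma)-(1+\sqrt\gamma)^2\ge2(\sqrt\gamma-1/2)^2>0,$$
so Theorems 3.3(ii) and 5.1(i) rule out instance optimality. □

### B.2. Technical Lemmas

**Lemma B.1.** *A sequence of actions with suboptimal pull counts $N$ has relative regret at least $\Phi(N)$. Equality holds if the mean played in every row is nondecreasing in time. The function $\Phi$ is nondecreasing, positively homogeneous, and $k$-Lipschitz in the sup norm.*

*Proof.* We have
$$1-\prod_i\rho_{i,a_i(t)}=\mathbb P\big(\exists i:\rho_{i,a_i(t)}\le\omega_i\big).$$
So the regret is the expected size of the union over $i$ of the sets $\{t:\rho_{i,a_i(t)}\le\omega_i\}$. A union is at least as large as its largest member, with equality when all members are initial segments. The properties of $\Phi$ follow from its definition.

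The same argument applies when actions have real durations. It identifies $\Phi(w)$ with the value of the LP in relative units. □

**Lemma B.2.** *On $\mathcal E(\varepsilon)$, for $0\le h\le h'$,*
$$\mathbb E\|W(h)\|_\infty^2=O\big((1+h+\ell)^2\big),\qquad \Psi_h=O(1+h+\ell),\qquad 0\le\Psi_{h'}-\Psi_h=O(h'-h+1+\ell).$$

*Proof.* A Gaussian union bound gives $\mathbb E\max_{i,j}Z_{i,j}^4=O((1+\ell)^2)$, which implies the first two claims. For the third, use Lemma B.1 and
$$0\le(\sqrt{2h'}+z)_+^2-(\sqrt{2h}+z)_+^2\le2(h'-h)+2|z|(\sqrt{2h'}-\sqrt{2h})\le4(h'-h)+z^2.\qquad\square$$

**Lemma B.3.** *Let the algorithm be uniformly efficient with constant $c$, and put $Q=2c\Lambda^{2c+1}$. Let $\nu\in\mathcal E(\varepsilon)$ and $L\ge1/\varepsilon$. For a suboptimal pair $(i,j)$, obtain $\nu'$ by raising $\mu_{i,j}$ to $\mu_i^*+1/L$. Let $G_{i,j}(n)$ be the log-likelihood ratio of $\nu$ against $\nu'$ on the first $n$ entries of tape $(i,j)$. For every integer $n\le T/2$ and every real $h$,*
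$$\mathbb P_\nu\big(N_{i,j}(T)\le n,\ G_{i,j}(n)\le h\big)\le Qe^h/T.$$

*Proof.* The event is determined by the seed, the other tapes, and the first $n$ entries of this tape. Its probability is therefore at most $e^h\,\mathbb P_{\nu'}(N_{i,j}(T)\le n)$.

The instance $\nu'$ has means in $[0,1]$ and minimum gap $1/L$. Under $\nu'$, each round with $a_i(t)\ne j$ costs at least $1/L$. Hence
$$\frac T{2L}\,\mathbb P_{\nu'}(N_{i,j}(T)\le n)\le c(\Lambda L)^c.$$
The claim follows from $L\le\Lambda$. □

**Lemma B.4.** *Two options have independent scores with laws $\mathcal N(D\theta_j,2D)$. For $n$ rounds, play an option of smallest total score, and let $S_1,S_2$ be the final totals. Let $0<s\le1/3$, $\eta\ge0$ and $q=e^{-D(s(1-s)-\eta)}$. Suppose that $\theta_1\ge1-\eta$.*

*(a) If $\theta_2\le-1+\eta$, then $\mathbb Ee^{sS_2}\le q^n+nq^{n-1}$ and $\mathbb Ee^{(S_2-S_1)/2}\le e^{-nD(1/4-\eta)}$.*

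*(b) If $\theta_2\ge1-\eta$, then $\mathbb Ee^{-(1-s)S_2}\le q^n+nq^{n-1}$.*

*If option 2 is instead played in every round, the two bounds on $S_2$ alone hold with right-hand side $q^n$, for every $s\in(0,1)$.*

*Proof.* A score $z$ of option $j$ satisfies $\mathbb Ee^{\lambda z}=e^{D\lambda(\theta_j+\lambda)}$. Take $\lambda=s$ in case (a) and $\lambda=s-1$ in case (b). With $S_j(t)$ the totals after $t$ rounds, define
$$X_t=e^{\lambda S_2(t)},\qquad Y_t=X_t\,e^{s(S_2(t)-S_1(t))}.$$

In both cases, a pull of option 2 multiplies $X$ by at most $q$ in conditional expectation. This holds for every $s\in(0,1)$ and proves the last statement.

The same pull multiplies $Y$ by at most $e^{-D(2s(1-2s)-\eta)}$. This is at most $q$, because $2s(1-2s)\ge s(1-s)$ for $s\le1/3$. A pull of option 1 multiplies $Y$ by $e^{-Ds(\theta_1-s)}\le q$. Hence $\mathbb EY_t\le q^t$.

Option 1 is pulled only when $S_1(t)\le S_2(t)$, and then $X_{t+1}=X_t\le Y_t$. Therefore
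$$\mathbb EX_{t+1}\le q\,\mathbb EX_t+q^t.$$
Induction gives $\mathbb EX_n\le q^n+nq^{n-1}$.

Finally, in case (a), either pull multiplies $e^{(S_2-S_1)/2}$ by at most $e^{-D(1/4-\eta)}$ in conditional expectation. □
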